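# Strong Stability of Potentially Infeasible Mathematical Programs

Claude

*Autonomous unpublished manuscript*

Burke's stationary points of a nonlinear program comprise its Kuhn–Tucker points, its Fritz John points, and the infeasible critical points of the constraint violation. We determine exactly which of them are *strongly stable*, that is, persist and remain locally unique under all small $C^2$ perturbations of the data. The programs have finitely many $C^2$ equality and inequality constraints on $\mathbb R^n$, and violation is measured in the Euclidean norm. No constraint qualification is assumed, and the perturbed programs may be infeasible. At a feasible point the criterion is Kojima's, with Fritz John multipliers in place of Kuhn–Tucker multipliers and with the objective treated as one more active inequality. A strongly stable local minimizer continues as the unique local least-violation solution of every nearby program. A strongly stable point is either a Lipschitz function of the data or has best Hölder exponent $1/2$, and a rank condition decides which. In families of class $C^{2,\gamma}$, $\gamma>0$, it is a $W^{1,p}$ function of the parameters for every $p<2$, and in general not for $p=2$.

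## 1. INTRODUCTION

The subject of this paper is the dependence on $f$ and $g$ of the solutions of

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C.$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$, and

$$C:=\{w: w_i\le 0 \text{ for } i\in\mathcal I,\ w_i=0\text{ for } i\in\mathcal E\}$$

for a partition $\mathcal I\cup\mathcal E$ of $\{1,\dots,m\}$. The violation $\varphi(x)$ is the Euclidean distance from $g(x)$ to $C$.

Since the consistency of a model is seldom known in advance, Burke [6] proposed to read NLP as the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{argmin}\varphi . \tag{1.1}$$

He enlarged the class of stationary points to match, adding to the Kuhn–Tucker and Fritz John points the *external* stationary points, at which $\varphi>0$ and $\nabla\varphi=0$. These points are the targets of his SQP method and of later ones [7, 8, 11]. It is therefore natural to ask when such a point is well determined by the data. The continuity results of [6, Sect. 9], sharpened in [11], concern the SQP subproblem, and they assume a constraint qualification that fails at every Fritz John point and every external stationary point.

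The classical perturbation theory stops at the same place. Kojima [18] characterized the strongly stable Kuhn–Tucker points under the Mangasarian–Fromovitz constraint qualification (MFCQ). Günzel and Jongen [14] showed that MFCQ is necessary when only Kuhn–Tucker points are counted. Yet MFCQ fails wherever a component of the feasible set vanishes, and this happens even in generic one-parameter families [16]. The simplest example is

$$\text{minimize } x\quad\text{subject to } x^2-t\le 0. \tag{1.2}$$

Its path of Kuhn–Tucker points ends at $t=0$. In Burke's sense it has exactly one stationary point for every real $t$, namely $-\sqrt{\max\{t,0\}}$.

We show that with Burke's stationary points the theory of strong stability needs no constraint qualification. Infeasible reference points are easy to treat (Proposition 2.5). For a feasible reference point, whose perturbations may be infeasible, the results are the following.

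1. Strong stability is equivalent to a condition on the first and second derivatives at the point (Theorem 5.1). For a local minimizer, the condition is strong second-order sufficiency at *every Fritz John multiplier*. The perturbed point is then the unique local solution of (1.1) (Corollary 5.2).

2. A strongly stable point is a Hölder function of the data with exponent $1/2$. It is Lipschitz if a certain rank condition holds. Otherwise no exponent larger than $1/2$ is valid (Theorem 5.3).

3. If the data depend on parameters and are jointly $C^{2,\gamma}$ with $\gamma>0$, then a strongly stable point is absolutely continuous along lines and belongs locally to $W^{1,p}$ for all $p<2$ (Theorem 7.5). The family may cross the boundary of feasibility infinitely often. By (1.2), the range of $p$ cannot be enlarged.

We also obtain an iteration, based on quadratic models of both $f$ and $g$, whose radius and rate of superlinear convergence are uniform across the boundary of feasibility (Corollary 6.2).

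Under MFCQ, the criterion in the first result is Kojima's and the exponent $1/2$ is due to Gfrerer [12]. Robinson proved Lipschitz dependence for independent constraint gradients [23] and showed that MFCQ does not suffice for it [24]. Klatte and Kummer [17] study Lipschitz dependence under MFCQ in detail, and recent accounts of the subject are [3, 20]. Sensitivity results without MFCQ have relied on directional or second-order regularity conditions that keep the perturbed program feasible [2, 5]. Dai and Zhang [9] give optimality conditions and algorithms for (1.1) with fixed data. We know of no earlier characterization of stability that allows feasibility to be lost.

The third result is a counterpart, for optimization problems, of the theorems of Ghisi and Gobbino [13] on radicals and of Parusiński and Rainer [21] on roots of polynomials. Our proof is different from theirs. Its main ingredient is an energy estimate, obtained from an exact penalty function, that survives the blow-up of the Kuhn–Tucker multipliers. Extracting such estimates from a duality gap is a known device in the calculus of variations [25]. We combine it with Yomdin's method of polynomial approximation [26] and with the truncated variation of Łochowski [19].

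Section 2 contains the definitions and the criterion. Its necessity is proved in Section 3. Section 4 establishes the inequality on which the remaining results rest, and Section 5 contains the stability theorems. Quadratic models are treated in Section 6 and Sobolev regularity in Section 7.

We use the following conventions.

- A *program* is a $C^2$ mapping $P=(f,g)$ into $\mathbb R^{1+m}$. Its components are indexed by $0,\dots,m$, with $g_0=f$, and its violation is $\varphi_P$. Similarly $\bar P=(\bar f,\bar g)$ and $\tilde P=(\tilde f,\tilde g)$.

- $|\cdot|$ is the Euclidean norm or the associated operator norm. The letter $c$ denotes a positive constant that may change from line to line.

- The *index* of a symmetric matrix on a subspace is the number of negative eigenvalues of the restricted quadratic form. On $\{0\}$, every form is nonsingular and has index zero.

## 2. STATIONARITY AND STRONG STABILITY

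Let $r(w)$ be $w$ minus its projection onto $C$. Thus $r_i(w)=\max\{w_i,0\}$ for $i\in\mathcal I$, $r_i(w)=w_i$ for $i\in\mathcal E$, and $\varphi_P=|r(g)|$. Call $\lambda=(\lambda_0,y)\in\mathbb R^{1+m}$ *admissible* if $\lambda\ne0$ and $\lambda_i\ge0$ for all $i\notin\mathcal E$. For such $\lambda$ put

$$\Gamma_y(w):=|y|\,|r(w)|-\langle y,w\rangle=\big[\,|y|\,|r(w)|-\langle y,r(w)\rangle\big]+\sum_{i\in\mathcal I}y_i\max\{-w_i,0\}. \tag{2.1}$$

Both terms on the right are nonnegative.

**DEFINITION 2.2.** A point $x$ is *stationary* for $P$ if some admissible $\lambda=(\lambda_0,y)$ satisfies

$$P'(x)^T\lambda=0,\qquad \Gamma_y(g(x))=0,\qquad \lambda_0\,\varphi_P(x)=0. \tag{2.3}$$

The set of such multipliers with $|\lambda|=1$ is $\Lambda(P,x)$.

At a feasible point, these are the Fritz John conditions. At an infeasible point, they say that $\lambda_0=0$, that $y$ is a positive multiple of $r(g(x))$, and that $\nabla\varphi_P(x)=0$. Hence this is [6, Definition 2.8] in the present setting. The conditions (2.3) pass to the limit when $x$ and $\lambda$ converge and $P$ converges in $C^1$. We refer to this fact as *closedness*.

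**DEFINITION 2.4.** A stationary point $\bar x$ of $\bar P$ is *strongly stable* if there are a closed ball $U$ centered at $\bar x$ and an open neighborhood $\mathcal N$ of $\bar P$ in $C^2(U)$ such that every $P\in\mathcal N$ has exactly one stationary point $x(P)$ in $U$.

*Remarks.* (1) By closedness, $x(\cdot)$ is continuous on $\mathcal N$.

(2) If $P\in\mathcal N$ and $\bar x$ is stationary for $P$, then $\bar x$ is strongly stable for $P$.

(3) The ball $U$ may be replaced by any smaller concentric ball. Indeed, a perturbation given on the smaller ball can be multiplied by a cutoff function equal to $1$ near $\bar x$. By closedness, all stationary points of small perturbations lie where the cutoff equals $1$.

Throughout, $a_i:=\nabla\bar g_i(\bar x)$ for $i=0,\dots,m$. We first dispose of infeasible reference points, for which the question reduces to the study of a piecewise smooth equation.

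**PROPOSITION 2.5.** *Let $\bar x$ be an infeasible stationary point of $\bar P$. Put $\bar r:=r(\bar g(\bar x))$ and*

$$H_\theta:=\sum_{i=1}^m\bar r_i\nabla^2\bar g_i(\bar x)+\sum_{i\in\mathcal E\text{ or }\bar r_i>0}a_ia_i^T+\theta\sum_{i\in\mathcal I,\ \bar g_i(\bar x)=0}a_ia_i^T .$$

*Then $\bar x$ is strongly stable if and only if $H_\theta$ is nonsingular for all $\theta\in[0,1]$. In that case $x(\cdot)$ is Lipschitz near $\bar P$ with respect to the $C^1$ norm.*

*Proof.* Near $(\bar P,\bar x)$, the stationary points are the zeros of $F_P:=g'^{\,T}r(g)$. An increment of $\max\{g_i,0\}$ is the increment of $g_i$ times a number in $[0,1]$. Hence

$$F_P(x+d)-F_P(x)=Hd+o(|d|)$$

as $(P,x,d)\to(\bar P,\bar x,0)$, where $H$ is symmetric and $H_0\preceq H\preceq H_1$.

If every $H_\theta$ is nonsingular, then $H_0$ and $H_1$ have the same index. By the monotonicity of eigenvalues, all such $H$ then have uniformly bounded inverses, so $|F_P(x+d)-F_P(x)|\ge c|d|$. This gives uniqueness and the Lipschitz estimate. Existence follows because the injective map $F_{\bar P}$ has nonzero degree at $\bar x$.

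Conversely, let $H_\theta d=0$ with $d\ne0$, and let $t\downarrow0$. To each inequality with $\bar g_i(\bar x)=0$ add a constant of size $O(t)$, chosen so that the increment of $\max\{g_i,0\}$ from $\bar x$ to $\bar x+td$ is $\theta$ times that of $g_i$. Then $F_P(\bar x)=O(t)$ and $F_P(\bar x+td)-F_P(\bar x)=o(t)$. So there is a quadratic function $h$, with coefficients tending to zero, such that $\nabla h=-F_P$ at both points. Choose $j$ with $\bar r_j\neq0$ and replace $g_j$ by $\operatorname{sign}(\bar r_j)(g_j^2+2h)^{1/2}$. This adds $\nabla h$ to $F_P$ and makes both points stationary. ∎

**From now on $\bar x$ is a feasible stationary point of $\bar P$.** Inactive inequalities have no effect on stationarity near $(\bar P,\bar x)$. We delete them, so that $\bar g(\bar x)=0$. Write

$$A:=[a_0,\dots,a_m],\qquad W(\lambda):=\sum_{i=0}^m\lambda_i\nabla^2\bar g_i(\bar x),\qquad \Lambda:=\Lambda(\bar P,\bar x).$$

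Thus $\Lambda$ is the set of admissible unit vectors in $\ker A$. MFCQ holds exactly when $\lambda_0>0$ for all $\lambda\in\Lambda$. For $K\subset\{0,\dots,m\}$ let $T_K:=\{d:a_i^Td=0\text{ for }i\in K\}$, and put

$$K(\lambda):=\mathcal E\cup\{i:\lambda_i\ne0\},\qquad T(\lambda):=T_{K(\lambda)},\qquad T_*:=\ker A^T .$$

For $\lambda\in\Lambda$ we have $T_*\subset T(\lambda)=T_{K(\lambda)\setminus\{0\}}$, because $A\lambda=0$.

**DEFINITION 2.6.** The *index condition* holds at $\bar x$ if, for every $\lambda\in\Lambda$,

(i) $W(\lambda)$ is nonsingular on $T(\lambda)$ and on $T_*$, with the same index on both, and

(ii) this index is zero if $\dim\ker A\ge2$.

Suppose that the index condition holds and $\dim\ker A=1$. Then $\Lambda$ is a single point. Otherwise $\Lambda=\{\lambda,-\lambda\}$ with $\lambda_0=0$, so $a_0$ is not a combination of the other columns, and $T_*\ne T(\lambda)$. By (i), both $W(\lambda)$ and $-W(\lambda)$ would be positive definite on the $W(\lambda)$-orthogonal complement of $T_*$ in $T(\lambda)$, which is impossible.

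In all cases, therefore, the index in Definition 2.6 does not depend on $\lambda$. We denote it by $\nu$.

*Remarks.* (1) The index can be positive when MFCQ fails. Take the single constraint $x_1^2-x_2^2\le0$ and $\bar x=0$. The index condition holds with $\nu=1$ for $f=x_1$, and it fails for $f=x_2$.

(2) The choice of norm matters. The program with objective $x_1$ and constraints $x_1+t\le0$, $-x_1+t\le0$, $x_2=0$ satisfies the index condition at the origin for $t=0$. For $t>0$, its violation in either the $l_1$ or the $l_\infty$ norm is minimized along a whole segment.

## 3. NECESSITY OF THE INDEX CONDITION

As in Kojima's work, we compare indices on different subspaces. The first lemma produces two stationary points, one of which may have to be infeasible.

**LEMMA 3.1.** *Let $\lambda\in\Lambda$, $0\ne d\in T(\lambda)$, and $\eta\in\mathbb R^{1+m}$ satisfy $W(\lambda)d+A\eta=0$. Suppose that*

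(a) *for each $i$, either $\eta_i\,a_i^Td=0$ or both $\eta_i$ and $a_i^Td$ are positive, and*

(b) *$\lambda_0>0$ or $\eta_0\ge0$.*

*Then $\bar x$ is not strongly stable.*

*Proof.* Take $\bar x=0$. Put $\xi_i:=|\eta_i|$ and $\theta:=d^TA\xi$, so that $\theta\ge0$ by (a). Let $\zeta:=(1/\lambda_0,0,\dots,0)$ if $\lambda_0>0$, and let $\zeta:=\lambda$ otherwise. In both cases $\zeta^T\lambda=1$. For small $t>0$ define

$$x^\pm:=\pm td,\qquad \lambda^\pm=(\lambda_0^\pm,y^\pm):=\lambda+t(\xi\pm\eta),\qquad P_t(x):=\bar P(x)-t\langle A\xi,x\rangle\zeta .$$

The vectors $\lambda^\pm$ are admissible, and Taylor's formula gives

$$P_t'(x^\pm)^T\lambda^\pm=\pm t\,(W(\lambda)d+A\eta)+o(t)=o(t),$$

$$P_t(x^+)-P_t(x^-)=2tA^Td-2t^2\theta\zeta+o(t^2). \tag{3.2}$$

Let $\tau:=0$ if $\lambda_0>0$, and let $\tau:=2t^2\theta$ otherwise. For $i=1,\dots,m$ set

$$w_i^+:=2t\min\{a_i^Td,0\},\qquad w_i^-:=-2t\max\{a_i^Td,0\}+\tau y_i^- .$$

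These will be the constraint values at $x^\pm$. If $a_i^Td\neq0$, then $i\in\mathcal I$ and $\lambda_i=0$. By (a), $y_i^+=0$ when $a_i^Td<0$, and $y_i^-=0$ when $a_i^Td>0$. Hence

$$r(w^+)=0,\qquad r(w^-)=\tau y^-,\qquad \Gamma_{y^\pm}(w^\pm)=0 .$$

If $\tau>0$, then $\lambda_0^-=0$ by (b). So the last two conditions of (2.3) hold for both pairs $(\lambda^\pm,w^\pm)$.

Add a constant of size $O(t)$ to the constraints of $P_t$ so that their value at $x^+$ is $w^+$. By (3.2), their value at $x^-$ is then $w^-+o(t^2)$. To make both points stationary, it remains to change the value at $x^-$ by $o(t^2)$ and the derivatives at $x^\pm$ by $o(t)$. This is done by adding affine functions multiplied by cutoffs supported in the balls of radius $t|d|/2$ about $x^\pm$. These corrections tend to zero in $C^2$. We have found programs converging to $\bar P$, each with two stationary points converging to $\bar x$. ∎

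**LEMMA 3.3.** *Let $\bar x$ be strongly stable and let $\lambda\in\Lambda$. Then $W(\lambda)$ is nonsingular on $T_K$ for every $K\supset K(\lambda)$, and its index on $T_K$ does not depend on $K$.*

*Proof.* Write $W=W(\lambda)$. If $W$ is singular on $T_K$, then $Wd+A\eta=0$ for some nonzero $d\in T_K$ and some $\eta$ supported in $K$. All products $\eta_i\,a_i^Td$ vanish. After changing the signs of $d$ and $\eta$ if necessary, $\eta_0\ge0$. This contradicts Lemma 3.1.

Every $K$ is reached from $K(\lambda)$ by adding one element at a time, with $0$ added last if it has to be added. It therefore suffices to compare $K$ with $K\cup\{j\}$ when $\lambda_0>0$ or $0\notin K$.

Suppose that the two indices differ. Then the $W$-orthogonal complement of $T_{K\cup\{j\}}$ in $T_K$ is spanned by a vector $d$ with $a_j^Td>0$ and $d^TWd<0$. We have $Wd+A\eta=0$ for some $\eta$ supported in $K\cup\{j\}$. Since $d^TWd=-\eta_j\,a_j^Td$, we get $\eta_j>0$. If $\lambda_0=0$, then either $j=0$ or $\eta_0=0$. So (a) and (b) hold, and Lemma 3.1 again gives a contradiction. ∎

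**PROPOSITION 3.4.** *If $\bar x$ is strongly stable, then the index condition holds.*

*Proof.* Part (i) is contained in Lemma 3.3. For (ii), suppose that $\dim\ker A\ge2$ and that $W(\lambda)$ has positive index on $T_*$ for some $\lambda\in\Lambda$.

We first arrange that $\lambda_i>0$ for all $i\notin\mathcal E$. Choose a unit vector $\tilde\lambda$ with this property close to $\lambda$, and an invertible matrix $M$ close to the identity with $M\tilde\lambda=\lambda$. Add a linear function of $x-\bar x$ to $\bar P$ so that $A$ becomes $AM$. This leaves $T_*$, $\dim\ker A$, and the Hessians unchanged, and it makes $\tilde\lambda$ a multiplier. The point $\bar x$ remains strongly stable, and $W(\tilde\lambda)$ still has positive index on $T_*$. We rename $\tilde\lambda$ as $\lambda$.

Follow a half circle in $\ker A$ from $\lambda$ to $-\lambda$. Let $\hat\lambda$ be the first point at which some component $j\notin\mathcal E$ vanishes. Such a point exists because $0\notin\mathcal E$. The arc from $\lambda$ to $\hat\lambda$ lies in $\Lambda$, so by Lemma 3.3 the index on $T_*$ is constant along it. Hence $d^TW(\hat\lambda)d<0$ for some $d\in T_*$.

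Let $K:=\{0,\dots,m\}\setminus\{j\}$. Since $\lambda_j\ne0$, the column $a_j$ is a combination of the others, and $T_K=T_*$. Now add a small linear function to $\bar g_j$ so that $a_j$ becomes $a_j+\varepsilon W(\hat\lambda)d$. The vector $\hat\lambda$ is still a multiplier and $T_K$ is unchanged. But $T_{K\cup\{j\}}$ becomes the $W(\hat\lambda)$-orthogonal complement of $d$ in $T_K$, on which the index is smaller by one. This contradicts Lemma 3.3 for the perturbed program. ∎

## 4. THE BASIC INEQUALITY

In this section the index condition is assumed. If $\nu=0$, put $B:=0$. If $\nu>0$, then $\Lambda=\{\bar\lambda\}$, and we write $\bar W:=W(\bar\lambda)$. In that case choose a $\nu$-dimensional subspace $V\subset T_*$ on which $\bar W$ is negative definite, let $\Pi$ be the orthogonal projector onto $V$, and put $B:=\Pi\bar W$. Note that $\Pi A=0$. In both cases,

$$W(\lambda)\text{ is positive definite on }T(\lambda)\cap\ker B\quad\text{for all }\lambda\in\Lambda. \tag{4.1}$$

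The next lemma is what replaces a constraint qualification. It bounds the change in the strongly active constraints by the gap $\Gamma_y$ and the change in the violation.

**LEMMA 4.2.** *Let $(\lambda_0,y)$ be an admissible unit vector, and let $w$ satisfy $\Gamma_y(w)=0$ and $\lambda_0|r(w)|=0$. Let $J\subset\{1,\dots,m\}$ and $b>0$ be such that $y_i\ge b$ for $i\in J\cap\mathcal I$. Then, for all $\tilde w\in\mathbb R^m$,*

$$\sum_{i\in J}(\tilde w_i-w_i)^2\le2\big(|r(\tilde w)|-|r(w)|\big)^2+\big(4|w|+2|\tilde w|/b\big)\,\Gamma_y(\tilde w).$$

*Proof.* Write $r=r(w)$ and $\tilde r=r(\tilde w)$. Either $r=0$, or $|y|=1$ and $r=|r|y$. In both cases, by (2.1),

$$|\tilde r-r|^2=(|\tilde r|-|r|)^2+2|r|\big(|y||\tilde r|-\langle y,\tilde r\rangle\big)\le(|\tilde r|-|r|)^2+2|w|\,\Gamma_y(\tilde w).$$

For $i\in J$ we have $w_i=r_i$ and $\tilde w_i=\tilde r_i-s_i$, where $s_i=\max\{-\tilde w_i,0\}$ for $i\in\mathcal I$ and $s_i=0$ for $i\in\mathcal E$. By (2.1) again, $\sum_{i\in J}s_i^2\le|\tilde w|\,\Gamma_y(\tilde w)/b$. The sum to be estimated is at most $2|\tilde r-r|^2+2\sum_{i\in J}s_i^2$. ∎

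**PROPOSITION 4.3.** *There are $\mu,\rho,\delta>0$ with the following property. Let $U$ be a ball about $\bar x$ of radius at most $\delta$, and let $P$ and $\tilde P$ lie within $\delta$ of $\bar P$ in $C^2(U)$. Let $x,\tilde x\in U$ and $\lambda=(\lambda_0,y)\in\Lambda(P,x)$, and put*

$$d:=\tilde x-x,\qquad e:=\tilde P(\tilde x)-P(\tilde x),\qquad \Delta:=\varphi_{\tilde P}(\tilde x)-\varphi_P(x).$$

*Then*

$$\lambda_0\big(\tilde f(\tilde x)-f(x)\big)+|y|\Delta+\rho\Delta^2\ \ge\ \langle\lambda,e\rangle-\rho|e|^2-\rho|Bd|^2+2\mu|d|^2. \tag{4.4}$$

*Proof.* Otherwise there is, for each $k$, a counterexample with $\mu=\delta=1/k$ and $\rho=k$. By closedness we may assume that its multipliers converge to some $\lambda^*\in\Lambda$. We suppress $k$ and write $\Gamma:=\Gamma_y(\tilde g(\tilde x))\ge0$. By (2.3) and Taylor's formula,

$$\begin{aligned}\lambda_0\big(\tilde f(\tilde x)-f(x)\big)+|y|\Delta&=\langle\lambda,\tilde P(\tilde x)-P(x)\rangle+\Gamma\\&=\langle\lambda,e\rangle+\tfrac12d^TW(\lambda^*)d+\Gamma+o(|d|^2).\end{aligned}$$

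Let $J:=K(\lambda^*)\setminus\{0\}$. By (4.1) and Finsler's lemma, there are $\mu_0,\rho_0>0$ such that, for all $d$,

$$\tfrac12d^TW(\lambda^*)d\ge\mu_0|d|^2-\rho_0|Bd|^2-\rho_0\sum_{i\in J}(a_i^Td)^2 .$$

We have $\tilde g_i(\tilde x)-g_i(x)=a_i^Td+e_i+o(|d|)$, and both $g(x)$ and $\tilde g(\tilde x)$ tend to zero. Lemma 4.2 therefore gives

$$\sum_{i\in J}(a_i^Td)^2\le6\Delta^2+3|e|^2+o(1)\,\Gamma+o(|d|^2).$$

Together, these relations yield (4.4) with $\mu=\mu_0/4$ and $\rho=6\rho_0$ for all large $k$. This is a contradiction. ∎

We decrease $\delta$ so that always $\rho|\Delta|\le\frac12$ and $\rho|e|\le1$.

**PROPOSITION 4.5.** *If $\delta$ is small enough and, in Proposition 4.3, $\tilde x$ is stationary for $\tilde P$, then*

$$\lambda_0\big(\tilde f(\tilde x)-f(x)\big)+|y|\Delta+\rho\Delta^2\ \ge\ \langle\lambda,e\rangle-\rho|e|^2-8\rho\varepsilon_1^2+\mu|d|^2 \tag{4.6}$$

*and*

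$$\tfrac12|\Delta|+\mu|d|^2\le2\varepsilon_0+8\rho\varepsilon_1^2. \tag{4.7}$$

*Here $\varepsilon_0$ and $\varepsilon_1$ are the maxima of $|\tilde P-P|$ and $|\tilde P'-P'|$ over the two points $x$ and $\tilde x$.*

*Proof.* If $\nu=0$, then (4.6) follows at once from (4.4). Let $\nu>0$ and $\tilde\lambda\in\Lambda(\tilde P,\tilde x)$. As $\delta\to0$, both $\lambda$ and $\tilde\lambda$ tend to $\bar\lambda$ uniformly. Since $|P'(\tilde x)^T\tilde\lambda|\le\varepsilon_1$ and $P'(\tilde x)^T\lambda=\bar Wd+o(|d|)$,

$$\big|\bar Wd+P'(\tilde x)^T(\tilde\lambda-\lambda)\big|\le\varepsilon_1+o(|d|).$$

The vector $\tilde\lambda-\lambda$ is orthogonal to $\tilde\lambda+\lambda$, and hence nearly orthogonal to $\ker A=\mathbb R\bar\lambda$. It follows that $|\tilde\lambda-\lambda|=O(|d|+\varepsilon_1)$. Now apply $\Pi$ to the vector in the last display. Since $\Pi P'(\tilde x)^T\to\Pi A=0$, we obtain $|Bd|\le2\varepsilon_1+o(|d|)$. Thus $\rho|Bd|^2\le8\rho\varepsilon_1^2+\mu|d|^2$ for small $\delta$, and (4.6) follows.

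Inequality (4.7) is symmetric in the two programs. We may therefore assume that either $\Delta<0$, or $\Delta=0$ and $\tilde f(\tilde x)\le f(x)$. In the first case $\varphi_P(x)>0$, so $\lambda_0=0$ and $|y|=1$. In both cases the left side of (4.6) is at most $-\frac12|\Delta|$. Since $|e|+\rho|e|^2\le2\varepsilon_0$, we obtain (4.7). ∎

## 5. THE STABILITY THEOREMS

**THEOREM 5.1.** *A feasible stationary point $\bar x$ of $\bar P$ is strongly stable if and only if the index condition holds. In that case $U$ and $\mathcal N$ can be chosen so that Propositions 4.3 and 4.5 apply and the following statements hold.*

(1) *$|x(P)-x(\tilde P)|\le c\,\sup_U|P-\tilde P|^{1/2}$ for all $P,\tilde P\in\mathcal N$.*

(2) *If $\nu=0$, then for every $P\in\mathcal N$ the point $x(P)$ is the unique minimizer of $f$ over $\operatorname{argmin}_U\varphi_P$.*

*Proof.* Necessity is Proposition 3.4. Assume the index condition, and fix any ball $U$ about $\bar x$ of radius at most $\delta$. By (4.7) with $\tilde P=P$, a program within $\delta$ of $\bar P$ has at most one stationary point in $U$. Once existence is known, (1) follows from (4.7) and Landau's inequality $\|h'\|_{C^0}^2\le c\|h\|_{C^0}\|h\|_{C^2}$ on $U$.

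*The case $\nu=0$.* Let $x\in U$ be stationary for $P$. Apply (4.4) with $\tilde P=P$ and any $\tilde x\ne x$ in $U$. Its right side is positive. If $\Delta<0$, then $\lambda_0=0$ and $|y|=1$, and the left side is negative. So $\Delta\ge0$, and $\Delta=0$ forces $f(\tilde x)>f(x)$. This proves (2), subject to existence.

Let $P_k\to\bar P$ in $C^2(U)$, and let $x_k$ minimize $f_k$ over $\operatorname{argmin}_U\varphi_{P_k}$. Every cluster point $x^*$ of $\{x_k\}$ is feasible for $\bar P$. We claim that $x^*=\bar x$.

- If some $\lambda\in\Lambda$ has $\lambda_0=0$, then (4.4) shows that $\bar x$ is the only feasible point of $\bar P$ in $U$.

- Otherwise MFCQ holds. By Robinson's theorem [22], $P_k$ then has, for large $k$, feasible points converging to $\bar x$. Hence $\bar f(x^*)\le\bar f(\bar x)$, and $x^*=\bar x$ by the minimizing property just proved.

So $x_k$ is interior to $U$ for large $k$. It is stationary by the Fritz John theorem if it is feasible, and because $\nabla\varphi_{P_k}(x_k)=0$ if it is not. Thus every program sufficiently close to $\bar P$ has a stationary point in $U$.

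*The case $\nu>0$.* We convexify along $V$ and then remove the added term by a fixed point argument. Take $\bar x=0$, and for $v\in V$ define

$$P^v(x):=P(x)+\tfrac R2|Bx-v|^2\,\bar\lambda .$$

Using (4.1), choose $R$ so large that $\bar W+RB^TB$ is positive definite on $T(\bar\lambda)$ and $\mathrm{Id}+R\,\Pi\bar W$ is negative definite on $V$. Then $\bar P^0$ satisfies the index condition with index zero. By the first case, for $(P,v)$ near $(\bar P,0)$ the program $P^v$ has a stationary point $x(P,v)\in U$ that depends continuously on $(P,v)$, with $x(\bar P,0)=0$. Put

$$u(P,v):=Bx(P,v)-v\in V.$$

Consider first $P=\bar P$, and write $x=x(\bar P,v)$ and $u=u(\bar P,v)$. Inequality (4.7) for $\bar P^0$ and $\bar P^v$ gives $|x|^2\le c(|v|^2+|v||x|)$, so $x=O(|v|)$. The multiplier $\lambda$ at $x$ tends to $\bar\lambda$ as $v\to0$, and

$$\bar P'(x)^T\lambda+R\langle\lambda,\bar\lambda\rangle B^Tu=0 .$$

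Since $\Pi A=0$, we have $\Pi\bar P'(x)^T\lambda=Bx+o(|v|)=u+v+o(|v|)$. Applying $\Pi$ therefore gives

$$(\mathrm{Id}+R\,\Pi\bar W)u=-v+o(|v|).$$

Hence $\langle u(\bar P,v),v\rangle>0$ on a small sphere about the origin of $V$. By continuity, the same holds for $u(P,\cdot)$ when $P$ is close to $\bar P$. Brouwer's theorem now gives a $v$ with $u(P,v)=0$. At $x(P,v)$, the programs $P$ and $P^v$ have the same value and the same derivative, so this point is stationary for $P$. ∎

**COROLLARY 5.2.** *A local minimizer $\bar x$ of NLP is strongly stable if and only if $W(\lambda)$ is positive definite on $T(\lambda)$ for every Fritz John multiplier $\lambda\in\Lambda$. In that case, for all $P$ near $\bar P$, the point $x(P)$ is the unique solution of (1.1) restricted to a fixed ball about $\bar x$.*

*Proof.* At a local minimizer, every $d\in T_*$ satisfies $d^TW(\lambda)d\ge0$ for some $\lambda\in\Lambda$. This is a case of the second-order necessary condition of [4], which requires no constraint qualification. It excludes $\nu>0$, because $\Lambda$ is then a single point. The result now follows from Theorem 5.1. ∎

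We next determine when the exponent $1/2$ can be improved.

**THEOREM 5.3.** *Let $\bar x$ be feasible and strongly stable. Say that the* rank condition *holds if, whenever $\lambda\in\Lambda$ and $K(\lambda)\setminus\{0\}\subset J\subset\{1,\dots,m\}$, the vectors $a_i$, $i\in J$, are linearly independent or span $\mathbb R^n$.*

(1) *If the rank condition holds, then $|x(P)-x(\tilde P)|\le c\|P-\tilde P\|_{C^1(U)}$ for all $P$ and $\tilde P$ in a $C^2$ neighborhood of $\bar P$.*

(2) *If it fails, then on no neighborhood of $\bar P$ in $C^2(U)$ is $x(\cdot)$ Hölder continuous with an exponent larger than $1/2$.*

*Proof.* (1) Let $J(P):=\mathcal E\cup\{i\in\mathcal I:g_i(x(P))\ge0\}$. We first prove the estimate when $J(P)=J(\tilde P)$.

If it fails, there are $P_k,\tilde P_k\to\bar P$ with a common set $J$ such that $d_k:=x(\tilde P_k)-x(P_k)\neq0$ and $\|P_k-\tilde P_k\|_{C^1}=o(|d_k|)$. We may assume that $d_k/|d_k|\to d$ and that the multipliers converge to $\lambda,\tilde\lambda\in\Lambda$. All these multipliers are supported in $J\cup\{0\}$.

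Every stationary point satisfies $g'^{\,T}r(g)=0$, which here reads $\sum_{i\in J}g_i\nabla g_i=0$. Subtracting this equation for the two programs and dividing by $|d_k|$ gives $\sum_{i\in J}a_ia_i^Td=0$. So $d\in T_J$. By the rank condition, the $a_i$, $i\in J$, are independent. Hence $\lambda_0,\tilde\lambda_0>0$ and $T_J=T_{J\cup\{0\}}$.

Rescale the multipliers so that their zeroth components equal $1$, subtract the two equations $P'(x)^T\lambda=0$, and divide by $|d_k|$. By independence, the difference quotients of the multipliers stay bounded. In the limit, $W(\lambda)d$ lies in the span of the $a_i$, $i\in J$. This contradicts Lemma 3.3.

For general $P$ and $\tilde P$ we use an argument of Hager [15]. The segment joining them is covered by finitely many closed sets, namely the closures of the sets on which $J(\cdot)$ is constant. On each of these the estimate holds, by continuity. Starting from $P$, jump repeatedly to the last point of the segment that shares one of these sets with the current point. Each jump makes progress and no set is used twice, so $\tilde P$ is reached in finitely many jumps. Adding the estimates proves (1).

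(2) Let $\lambda$ and $J$ violate the rank condition, and take $\bar x=0$. We are free to make arbitrarily small changes in $\bar P$ that keep $0$ stationary. So we may suppose that $\bar P$ is a polynomial. After making the constraints outside $J$ inactive and deleting them, we may also suppose that $J=\{1,\dots,m\}$.

It suffices to find $d\ne0$, programs $P_t\to\bar P$ for which $0$ is stationary, and admissible vectors $\lambda_t$ with a nonzero limit, such that the constraint values of $P_t$ at $td$ and the vector $P_t'(td)^T\lambda_t$ are $O(t^2)$. An affine change of size $O(t^2)$ in $P_t$ then moves the stationary point from $0$ to $td$.

Suppose first that $a_0$ is in the span of $a_1,\dots,a_m$. Then $\dim\ker A\ge2$ and $T_*\ne\{0\}$. As in Proposition 3.4, we may assume that $\lambda_i>0$ for all $i\notin\mathcal E$. Then $\Lambda$ contains a vector $\hat\lambda$ independent of $\lambda$. Choose $\zeta$ with $\zeta^T\lambda=0$ and $\zeta^T\hat\lambda=1$, and a nonzero $d\in T_*$. Take

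$$P_t(x):=\bar P(x)-t\langle W(\hat\lambda)d,x\rangle\zeta,\qquad\lambda_t:=\hat\lambda .$$

Suppose instead that $a_0$ is not in that span, so that $\lambda_0=0$. The same device, with $M$ acting only on the last $m$ coordinates, lets us assume that $\lambda_i>0$ for all $i\in\mathcal I$. By Lemma 3.3, $W(\lambda)$ is nonsingular on $T_J$. So there are $d\in T_J$ and $\eta$ with $\eta_0=1$ and $W(\lambda)d+A\eta=0$. Here $d\ne0$ by the assumption on $a_0$. Take $P_t:=\bar P$ and $\lambda_t:=\lambda+t\eta$. ∎

## 6. QUADRATIC MODELS

For the rest of the paper, $\bar x$ is feasible and strongly stable, and $U$ and $\mathcal N$ are as in Theorem 5.1. We take $\mathcal N$ to be a ball about $\bar P$ so small that $x(P)$ always lies in the ball about $\bar x$ with half the radius of $U$. Let $\mathcal N'$ be the ball about $\bar P$ with half the radius of $\mathcal N$. Fix $\gamma\in(0,1]$.

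**LEMMA 6.1.** *For each $L$ there are $\ell_0,c>0$ with the following property. Let $P\in\mathcal N'$, $0<\ell\le\ell_0$, and $|z-x(P)|\le\ell$. Let $Q$ be a program such that the derivatives of $Q-P$ of orders $j=0,1,2$ are bounded by $L\ell^{2+\gamma-j}$ on the ball $|x-z|\le3\ell$. Then $Q$ has exactly one stationary point in the ball $|x-z|\le2\ell$, and this point lies within $c\,\ell^{1+\gamma/2}$ of $x(P)$.*

*Proof.* Let $\chi$ be a smooth function equal to $1$ on the smaller ball and supported in the larger one, with derivatives of order $j$ bounded by $c\ell^{-j}$. Put $\tilde P:=P+\chi\,(Q-P)$. Then $\|\tilde P-P\|_{C^2}\le c\ell^\gamma$, so $\tilde P\in\mathcal N$ if $\ell_0$ is small. By (4.7),

$$|x(\tilde P)-x(P)|\le c\,\ell^{1+\gamma/2}\le\ell .$$

Thus the unique stationary point of $\tilde P$ in $U$ lies in the smaller ball, on which $\tilde P=Q$. ∎

**COROLLARY 6.2.** *For each $L$ there are $\ell_0,c>0$ with the following property. Let $P\in\mathcal N'$ have a second derivative that is $\gamma$-Hölder with constant $L$, and let $|x_0-x(P)|\le\ell_0$. Let $x_{k+1}$ be the stationary point nearest to $x_k$ of the second-order Taylor polynomial of $P$ at $x_k$. Then the iteration is well defined, converges to $x(P)$, and satisfies*

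$$|x_{k+1}-x(P)|\le c\,|x_k-x(P)|^{1+\gamma/2}.$$

*Proof.* If $x_k=x(P)$, then $x_{k+1}=x_k$. Otherwise apply Lemma 6.1 with $z=x_k$ and $\ell=|x_k-x(P)|$. Convergence follows once $\ell_0$ is so small that $c\,\ell_0^{\gamma/2}\le\frac12$. ∎

*Remark.* The constants do not depend on whether $P$ is feasible, or on its distance from the boundary of feasibility. The subproblems have quadratic constraints, so they are harder than those of [6–8]. For $\gamma=1$ the order is $3/2$, as in Anitescu's result [1] for a related iteration under MFCQ and quadratic growth. The local analyses in [7, 8] give quadratic convergence, but near a regular feasible point or a regular infeasible point separately.

## 7. SOBOLEV REGULARITY

Let $P_t\in\mathcal N'$, $t\in[0,1]$, be a family such that $(x,t)\mapsto P_t(x)$ is of class $C^{2,\gamma}$ on $U\times[0,1]$. Write $x(t):=x(P_t)$. The constants in this section depend on the family only through its $C^{2,\gamma}$ norm.

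By (4.7), $|x(t)-x(s)|\le c|t-s|^{1/2}$. This alone bounds each term of the following sum by a constant. The lemma bounds the whole sum by a logarithm.

**LEMMA 7.1.** *If $0<h\le1$ and $0\le t_0<\dots<t_N\le1$, with $t_i-t_{i-1}\ge h$ for all $i$, then*

$$\sum_{i=1}^N\frac{|x(t_i)-x(t_{i-1})|^2}{t_i-t_{i-1}}\le c\log\frac2h .$$

*Proof.* Let $q(t)$ and $v(t)$ be the objective value and the violation of $P_t$ at $x(t)$. Choose $\lambda(t)\in\Lambda(P_t,x(t))$, and put

$$\sigma(t):=\lambda_0(t),\qquad b(t):=\langle\lambda(t),(\partial_tP_t)(x(t))\rangle .$$

Then $0\le\sigma\le1$, $\sigma v=0$, and $|b|\le c$.

Apply Proposition 4.5 to $P_s$ and $P_t$, with $d=x(t)-x(s)$. We have $\varepsilon_0,\varepsilon_1\le c|t-s|$, and so $|\Delta|\le c|t-s|$ by (4.7). Also

$$\langle\lambda(s),e\rangle\ge b(s)(t-s)-c|t-s|\,(|d|+|t-s|).$$

Finally $|y|\Delta\le\Delta$, since $|y|<1$ implies $v(s)=0$ and $\Delta\geq0$. Hence (4.6) gives

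$$\sigma(s)\big(q(t)-q(s)\big)+v(t)-v(s)\ge b(s)(t-s)+\tfrac\mu2|d|^2-c(t-s)^2. \tag{7.2}$$

Introduce the penalty value $\pi:=q+v/h$ and the weight $\tau:=\max\{\sigma,h\}$. Let $s$ and $t$ be distinct nodes, so that $|t-s|\ge h$. We compare $\tau(s)(\pi(t)-\pi(s))$ with the left side of (7.2).

- If $\sigma(s)\ge h$, then $v(s)=0$, and the former is at least the latter.

- If $\sigma(s)<h$, the two differ by at most $h|q(t)-q(s)|\le c|t-s|\,(|d|+|t-s|)$.

In both cases, for a fixed constant $c_1$,

$$\tau(s)\big(\pi(t)-\pi(s)\big)\ge b(s)(t-s)+\tfrac\mu4|d|^2-c_1(t-s)^2 .$$

Divide by $\tau(s)$ and add the same inequality with $s$ and $t$ exchanged. For $s<t$ this yields

$$\frac{b(t)}{\tau(t)}-\frac{b(s)}{\tau(s)}\ge\Big(\frac1{\tau(s)}+\frac1{\tau(t)}\Big)\Big(\frac\mu4\,\frac{|d|^2}{t-s}-c_1(t-s)\Big). \tag{7.3}$$

Fix an integer $j\ge0$. On the nodes where $\tau\ge2^{-j}$, define

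$$F_j(t):=2^{-j}\,b(t)/\tau(t)+2c_1t .$$

Then $|F_j|\le c$, with $c$ independent of $j$. For two such nodes $s<t$, (7.3) gives

$$F_j(t)-F_j(s)\ge\Big(\frac{2^{-j}}{\tau(s)}+\frac{2^{-j}}{\tau(t)}\Big)\frac\mu4\,\frac{|d|^2}{t-s}.$$

In particular, $F_j$ is nondecreasing. Consider the terms of the sum for which

$$2^{-j}\le\min\{\tau(t_{i-1}),\tau(t_i)\}<2^{1-j}.$$

Each is at most $(8/\mu)(F_j(t_i)-F_j(t_{i-1}))$, so together they contribute at most $c$. Since $h\le\tau\le1$, at most $2+\log_2(1/h)$ values of $j$ occur. ∎

Lemma 7.1 deteriorates as $h\to0$, so a separate bound is needed on the number of small oscillations.

**LEMMA 7.4.** *Let $\alpha:=\gamma/(4+2\gamma)$. For every $\delta\in(0,1]$, every unit vector $u$, and every real $k$, the interval $[0,1]$ can be divided into at most $c\,\delta^{\alpha-1}$ intervals, on each of which $\langle u,x(t)\rangle-kt$ is within $\delta/2$ of a monotone function. The constant does not depend on $\delta$, $u$, or $k$.*

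*Proof.* Call a closed interval $I\subset[0,1]$ an *$\ell$-interval* if the graph of $x(\cdot)$ over $I$ has diameter at most $\ell$. Given such an interval, choose $t_0\in I$ and put $z:=x(t_0)$. Let $Q_t(x)$ be the second-order Taylor polynomial of $(x,t)\mapsto P_t(x)$ at $(z,t_0)$.

For $\ell\le\ell_0$ and $t\in I$, Lemma 6.1 shows that $Q_t$ has a unique stationary point $\xi(t)$ in the ball $|x-z|\le2\ell$, and that

$$|\xi(t)-x(t)|\le c_2\,\ell^{1+\gamma/2}.$$

The curve $\xi$ is continuous by closedness. By the Tarski–Seidenberg theorem, the functions $\langle u,\xi(t)\rangle-kt$ belong to one semialgebraic family. Its parameters are $u$, $k$, $z$, $\ell$, the endpoints of $I$, and the coefficients of $Q$. The monotonicity and uniform finiteness theorems [10, Chap. 3] give a number $M$, depending only on $n$ and $m$, such that each of these functions has at most $M$ monotone pieces. In particular, the graph of $\xi$ has length at most $c_3\ell$, where $c_3:=1+4nM$.

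Fix $\theta\in(0,1)$ with $2c_3/\theta+1\le\theta^{-1-\gamma/4}$. Decrease $\ell_0$ so that $c_2\ell_0^{\gamma/2}\le\theta/4$. Cutting the graph of $\xi$ into arcs of length at most $\theta\ell/2$ divides $I$ into at most $\theta^{-1-\gamma/4}$ intervals, each of which is a $\theta\ell$-interval.

By the Hölder estimate, $[0,1]$ can be divided into a bounded number of $\ell_0$-intervals. By induction, for $\ell=\theta^j\ell_0$ it can be divided into at most $c\,\ell^{-1-\gamma/4}$ $\ell$-intervals. Take the least $j$ for which $c_2\ell^{1+\gamma/2}\le\delta/2$, and divide each interval into its at most $M$ monotone pieces. Since $(1+\gamma/4)/(1+\gamma/2)=1-\alpha$, the total number is at most $c\,\delta^{\alpha-1}$. ∎

**THEOREM 7.5.** *Let $\bar x$ be feasible and strongly stable. Let $\Omega\subset\mathbb R^l$ be a compact cube, and let $P_t\in\mathcal N'$, $t\in\Omega$, be such that $(x,t)\mapsto P_t(x)$ is of class $C^{2,\gamma}$ on $U\times\Omega$, with $\gamma\in(0,1]$. Then $x(t):=x(P_t)$ is absolutely continuous on every segment in $\Omega$, and*

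$$\operatorname{meas}\{t\in\Omega:|Dx(t)|>k\}\le c\,\frac{\log k}{k^2}\qquad(k\ge2). \tag{7.6}$$

*In particular, $x(\cdot)\in W^{1,p}(\operatorname{int}\Omega)$ for $1\le p<2$.*

*Proof.* First let $\Omega=[0,1]$. Fix a unit vector $u$ and $k\ge2$, and put $\psi(t):=\langle u,x(t)\rangle-kt$. For $\delta\ge0$ define

$$\Phi(\delta):=\sup\sum_i\big(\psi(t_i)-\psi(s_i)-\delta\big),$$

where the supremum is over finite, possibly empty, families $s_1<t_1\le s_2<t_2\le\cdots$ in $[0,1]$.

Let $0<\delta\le1$. The sum does not decrease if we delete a nonpositive term, or if we merge two consecutive intervals with $\psi(t_i)-\psi(s_{i+1})\le\delta$. Hence it suffices to consider *reduced* families, along whose endpoints $\psi$ alternately rises and falls by more than $\delta$.

No interval of Lemma 7.4 can contain three endpoints of a reduced family. Such a family therefore has at most $c\,\delta^{\alpha-1}$ members, and

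$$\Phi(\delta)\le\Phi(2\delta)+c\,\delta^\alpha .$$

Summing this inequality over $\delta/2,\delta/4,\dots$ gives

$$\Phi(0)\le\Phi(\delta)+c\,\delta^\alpha. \tag{7.7}$$

Now take $\delta:=k^{-1/\alpha}$. Since $|\psi(t)-\psi(s)|\le(c+k)|t-s|^{1/2}$, consecutive endpoints of a reduced family are at least $h:=\delta^2/(c+k)^2$ apart. Moreover,

$$\psi(t_i)-\psi(s_i)\le|x(t_i)-x(s_i)|-k(t_i-s_i)\le\frac{|x(t_i)-x(s_i)|^2}{4k(t_i-s_i)} .$$

Lemma 7.1 gives $\Phi(\delta)\le c\,k^{-1}\log k$. By (7.7), the same bound holds for $\Phi(0)$.

Taking for $u$ the coordinate vectors and their negatives, we obtain, for each coordinate $x_j$ and all nonoverlapping intervals $[s_i,t_i]$,

$$\sum_i\max\big\{|x_j(t_i)-x_j(s_i)|-k(t_i-s_i),\,0\big\}\le c\,\frac{\log k}k .$$

The right side tends to zero as $k\to\infty$, so $x_j$ is absolutely continuous. Passing to the limit along finer and finer partitions gives

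$$\int_0^1\max\{|x_j'(t)|-k,\,0\}\,dt\le c\,\frac{\log k}{k}.$$

By Chebyshev's inequality, the set where $|x_j'|>2k$ has measure at most $c\,k^{-2}\log k$. This proves (7.6) for $l=1$.

For general $l$, the case just treated applies, with uniform constants, to every segment in $\Omega$. By Fubini's theorem, the partial derivatives of $x(\cdot)$ satisfy (7.6), so they lie in $L^p$ for $p<2$. A continuous function that is absolutely continuous on lines and has such partial derivatives belongs to $W^{1,p}$. ∎

*Remarks.* (1) In (1.2) the index condition holds at $t=0$, and $x'(t)=-1/(2\sqrt t)$ for $t>0$. Thus Theorem 7.5 fails for $p=2$ even for polynomial data, and (7.6) is sharp up to the logarithm.

(2) We do not know whether the logarithm in (7.6) can be removed, or whether the theorem remains true for families that are only $C^2$.
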